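# SEQUENTIAL SEARCH WHEN THE LEVEL OF DANGER IS UNKNOWN: A SCHWARZIAN CRITERION

Claude

*Autonomous unpublished manuscript*

**0. Summary.** An object lies in one of $R$ cells. A look in cell $i$ is survived with probability $e^{-\Lambda c(i)}$, and counts only if it is survived. The exposures $c(i)$ are known, but the level of danger $\Lambda>0$ is random, with a fixed nondegenerate distribution. Put $f(t)=1-Ee^{-\Lambda t}$ and $\lambda=-f''/f'$.

Consider the following rule. Of two looks with unequal exposures, adjacent or not, the earlier is the one with the larger Sweat index. The indices are computed as though $\Lambda$ were $\lambda(C)$, where $C$ is the total exposure at the end of the safer look. It is shown that all optimal searches obey this rule if and only if the Schwarzian derivative of $f$ is nonincreasing.

For $f$ computable in polynomial time, the same condition decides how hard the problem is. If it holds, and the detection probabilities are bounded away from zero, the least probability of failure has a fully polynomial approximation scheme. If it fails, the exponential time hypothesis excludes both such a scheme and a pseudopolynomial algorithm, even with perfect detection. The results extend to single-machine sequencing with any smooth, nonnegative, increasing, concave cost whose derivative is strictly log-convex.

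**1. Introduction.** Sweat [11] studied a Searcher who survives each look in cell $i$ with known probability $\beta_i$. He proved that it is optimal to look where the current detection probability, divided by $1-\beta_i$, is largest. A Searcher may well know the relative danger of the cells without knowing its absolute level, for example the strength of an opposing force. We ask how much of Sweat's solution remains when $\beta_i=e^{-\Lambda c(i)}$ and $\Lambda$ is unknown.

The question leads to the problem of ordering jobs so as to minimize $\sum w_jf(C_j)$, where $C_j$ is a completion time. Rothkopf and Smith [9] showed that fixed priority indices solve this problem only for linear and exponential costs. Polynomial approximation schemes were found by Stiller and Wiese [10] for concave $f$, and by Megow and Verschae [8] for all nondecreasing $f$. Their running times are not polynomial in the reciprocal of the error. Höhn and Jacobs [4] proved strong NP-hardness for piecewise linear costs, without a concavity requirement. The case $f(t)=-1/t$ was recently proved NP-complete [13]. Rules for ordering nonadjacent jobs were obtained by Bansal, Dürr, Thang and Vásquez [1], mainly for powers of $t$, and by Vásquez [12] for $-1/t$.

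To our knowledge, this work leaves open which concave costs admit a fully polynomial scheme or a pseudopolynomial algorithm. We settle the question for the *admissible* costs defined in Section 2. These include every cost produced by a nondegenerate $\Lambda$, and also $t^r$ for $0<r<1$. The dividing line is the condition

$$\text{(S)}\qquad \frac{f'''}{f'}-\frac32\Big(\frac{f''}{f'}\Big)^2\quad\text{is nonincreasing on }(0,\infty).$$

For a fixed admissible $f$ and finitely many looks, the results are these.

(i) Sweat's index, taken at a suitable local level of danger, orders every pair of unequal looks in every optimal search if and only if (S) holds (Theorems 1 and 3).

(ii) If (S) holds and $f$ is computable in polynomial time, there is a fully polynomial approximation scheme. Any prescribed number of digits of accuracy can be attained in pseudopolynomial time (Theorem 2).

(iii) If (S) fails for such an $f$, either kind of algorithm would decide 3-SAT with $m$ clauses in time $2^{O(\sqrt{m\log m})}$ (Theorem 4).

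For instance, a gamma distribution for $\Lambda$ satisfies (S) exactly when its shape parameter is at most one. Two equally likely levels of danger never satisfy it.

Several devices are borrowed. The first half of Theorem 1 is in substance a precedence result of [1]. The recursion of Theorem 2 is patterned on Lawler's decomposition [6], although ours splits at the shortest job. Pairs of nearly equal jobs are familiar from hardness proofs such as [3]. Packing many constraints into a few numerical equations is familiar from lower bounds for bin packing; see [2].

**2. Model.** The object is in cell $i$ with probability $s(i)>0$, and a look there detects it with probability $p(i)>0$. Given $\Lambda$, each look in cell $i$ is survived with probability $e^{-\Lambda c(i)}$, independently of other looks, where $c(i)>0$. The variable $\Lambda$ and the survival events are independent of location and detection.

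As in Lidbetter [7], the successful look must itself be survived. Sweat discounts only the preceding looks. For known $\Lambda$ the difference merely rescales the $s(i)$. For unknown $\Lambda$ it is a real choice of model, and we treat only the convention just stated.

Give the $r$th look in cell $i$ the *length* $c(i)$ and the *weight* $s(i)p(i)(1-p(i))^{r-1}$. Discard looks of weight zero. Write $c_j,w_j$ for the length and weight of look $j$, and $C_j$ for the total length of the looks up to and including it. The probability of failure is

$$L=\sum_j w_jf(C_j),\qquad f(t)=1-Ee^{-\Lambda t},\tag{1}$$

where a look never made contributes $w_j$.

Sorting looks of equal length by decreasing weight cannot increase (1). The requirement that the looks in one cell occur in their natural order may therefore be dropped. In particular, every initial segment of an optimal search is an optimal order of its own looks. Except in the corollary to Theorem 2, a *problem* will mean a finite set of looks with positive lengths and weights, to be ordered so as to minimize $\sum w_jf(C_j)$. After the weights are normalized, any such set arises from cells with $p(i)=1$.

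Call $f:(0,\infty)\to[0,\infty)$ *admissible* if it has four continuous derivatives, $\varphi=f'$ is positive, and $\lambda=-\varphi'/\varphi$ is positive and strictly decreasing.

For the function in (1), consider the posterior distribution of $\Lambda$ given that the Searcher is lost at exposure $t$. Its mean, variance and third central moment are $\lambda(t)$, $-\lambda'(t)$ and $\lambda''(t)$. Thus that function is admissible whenever $\Lambda$ is nondegenerate.

The expression in (S) equals $-\lambda'-\lambda^2/2$, so (S) is equivalent to

$$\lambda''+\lambda\lambda'\geq0.\tag{2}$$

In the search model, (2) says that the posterior third central moment is always at least the mean times the variance.

Since $d^2\lambda/df^2=(\lambda''+\lambda\lambda')/\varphi^2$, condition (S) also says that $\lambda$ is a convex function of $f$. The average of $\lambda$ over $[t,u]$ with respect to $df$ is

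$$\bar\lambda(t,u)=\frac{\varphi(t)-\varphi(u)}{f(u)-f(t)}.$$

Hence (S) implies

$$\bar\lambda(t,u)\leq\tfrac12[\lambda(t)+\lambda(u)],\qquad 0<t<u.\tag{3}$$

If (S) fails, then $\lambda$ is strictly concave in $f$ on some interval, and (3) is false for some rational $t,u$.

For $\mu>0$ define the index

$$I_j(\mu)=\frac{w_j}{e^{\mu c_j}-1}.$$

With $\beta=e^{-\mu c_j}$ this is $w_j\beta/(1-\beta)$, which is Sweat's index under our convention.

In computational statements $f$ is fixed and the data are rational. We call $f$ *computable in polynomial time* if $f(t)$ can be found within $2^{-r}$ in time polynomial in $r$ and the bit length of $t$. The letter $P$ denotes the total length of the looks, measured in the largest unit of which all the lengths are integer multiples.

**3. The solution under condition (S).**

THEOREM 1. *Let $f$ be admissible and satisfy* (S). *Let $j,l$ be looks of an optimal order, with $c_j<c_l$, and put $\mu=\lambda(C_j)$. Then $I_j(\mu)\neq I_l(\mu)$, and the look with the larger index comes first.*

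PROOF. Write $a=c_j$, $b=c_l$ and

$$\theta=\frac{e^{\mu b}-1}{e^{\mu a}-1}.$$

We must show that $w_l>\theta w_j$ if $l$ comes first, and that $w_l<\theta w_j$ otherwise.

The integrals of $e^{-\mu y}$ over $[z-b,z-a]$ and $[z-a,z]$ have ratio $\theta-1$. The function $\varphi(y)e^{\mu y}$ decreases strictly for $y<C_j$ and increases strictly for $y>C_j$. Consequently

$$f(z-a)-f(z-b)>(\theta-1)[f(z)-f(z-a)]\qquad\text{if } b<z\leq C_j,\tag{4}$$

$$f(z-a)-f(z-b)<(\theta-1)[f(z)-f(z-a)]\qquad\text{if } z-b\geq C_j.\tag{5}$$

Let the earlier of the two looks start at $t$. Let $X$ be the string of looks between them, and let $u-t$ be its total length. The later look ends at $T=u+a+b$.

If $X$ started at $t$, its members $x$ would end at times $z_x\in(t,u]$. Its cost when started at $t+y$ is therefore

$$W(y)=\sum_{x\in X}w_xf(z_x+y).$$

*Case 1: the order is $lXj$.* Here $C_j=T$. Comparison with $ljX$ and with $jXl$ gives

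$$W(a+b)-W(b)\geq w_j[f(T)-f(t+a+b)],$$

$$w_l[f(T)-f(t+b)]\geq W(b)-W(a)+w_j[f(T)-f(t+a)].\tag{6}$$

Apply (4) at each $z=z_x+a+b$ and use the first comparison. This yields

$$W(b)-W(a)\geq(\theta-1)w_j[f(T)-f(t+a+b)].$$

At $z=t+a+b$, inequality (4) reads

$$f(t+b)-f(t+a)>(\theta-1)[f(t+a+b)-f(t+b)].$$

The right side of (6) thus exceeds $\theta w_j[f(T)-f(t+b)]$, and so $w_l>\theta w_j$.

*Case 2: the order is $jXl$.* Here $C_j=t+a$. By (5),

$$f(T)-f(u+a)<\theta[f(T)-f(u+b)].\tag{7}$$

Comparison with $Xjl$ and with $lXj$ gives

$$W(a)-W(0)\leq w_j[f(u+a)-f(t+a)],\tag{8}$$

$$w_l[f(T)-f(t+b)]\leq W(b)-W(a)+w_j[f(T)-f(t+a)].\tag{9}$$

If $X$ is empty, (7) and (9) finish the proof. Suppose then that $u>t$.

The ratio $K(z)=[f(z+b)-f(z)]/[f(z+a)-f(z)]$ is increasing, since its logarithmic derivative is $\bar\lambda(z,z+a)-\bar\lambda(z,z+b)$. Hence

$$W(b)-W(a)\leq(K(u)-1)[W(a)-W(0)].$$

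Together with (8) and (9), this gives

$$w_l[f(T)-f(t+b)]\leq w_j\{f(T)-f(u+a)+K(u)[f(u+a)-f(t+a)]\}.$$

In view of (7), it remains to prove

$$K(u)[f(u+a)-f(t+a)]\leq\theta[f(u+b)-f(t+b)].$$

This is the assertion $G(b)\leq G(a)$ for the function

$$G(y)=\frac{f(u+y)-f(u)}{(e^{\mu y}-1)[f(u+y)-f(t+y)]}.$$

Fix $y\in[a,b]$ and put $\nu=\lambda(u+y)$, so that $0<\nu\leq\lambda(t+y)\leq\mu$. Since $\lambda\geq\nu$ on $[u,u+y]$,

$$f(u+y)-f(u)\geq\varphi(u+y)(e^{\nu y}-1)/\nu.$$

Using (3), we obtain

$$\begin{aligned}(\log G)'(y)&=\frac{\varphi(u+y)}{f(u+y)-f(u)}+\bar\lambda(t+y,u+y)-\frac{\mu}{1-e^{-\mu y}}\\&\leq\frac{\nu}{e^{\nu y}-1}+\frac{\mu+\nu}{2}-\frac{\mu}{1-e^{-\mu y}}\\&=\frac\nu2\coth\frac{\nu y}2-\frac\mu2\coth\frac{\mu y}2.\end{aligned}$$

The last expression is nonpositive because $x\coth x$ increases for $x>0$. ∎

The rule involves $C_j$, which is not known in advance. It nevertheless leaves only a few possibilities for the set of longer looks that precede $j$, and this is enough for dynamic programming.

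THEOREM 2. *Let $f$ be admissible, be computable in polynomial time, and satisfy* (S). *Given a problem and a rational $\delta\in(0,1)$, an order costing at most $1+\delta$ times the minimum can be found*

(i) *in time polynomial in the input length and $1/\delta$;*

(ii) *in time polynomial in the input length, $P$ and $\log(1/\delta)$.*

PROOF. We first give an exact recursion and then account for rounding.

*The recursion.* Number the looks $1,\dots,n$ by nondecreasing length, and equal lengths by nonincreasing weight. Fix an optimal order in which looks of equal length occur in numerical order.

For $c_j<c_l$, the ratio $(e^{\mu c_l}-1)/(e^{\mu c_j}-1)$ increases from $c_l/c_j$ to infinity as $\mu$ runs over $(0,\infty)$. Its logarithmic derivative lies between $(c_l-c_j)/2$ and $c_l-c_j$, because $x/(1-e^{-x})$ has derivative between $1/2$ and $1$ for $x>0$.

If $w_l/w_j\leq c_l/c_j$, Theorem 1 puts $l$ after $j$. Otherwise $I_j(\mu)=I_l(\mu)$ has a unique root $\mu_{jl}>0$, and $l$ precedes $j$ exactly when $\mu_{jl}>\lambda(C_j)$.

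For each $j$, list the looks $l$ having such a root in decreasing order of $\mu_{jl}$. Let $\mathscr B_j$ be the family of initial segments of this list. It has at most $n$ members, and one of them is

$$\{l>j:\ l\text{ precedes }j\}.$$

Put $\mathscr B_0=\{\emptyset,\{1,\dots,n\}\}$. Let $\mathscr J$ consist of the $O(n^4)$ sets

$$\{l>\max(i,i'):\ l\notin B,\ l\in B'\},\qquad 0\leq i,i'\leq n,\quad B\in\mathscr B_i,\quad B'\in\mathscr B_{i'}.$$

Call a string of consecutive looks of the optimal order a *block* if its two neighbors, where they exist, have smaller numbers than all its members. Every block belongs to $\mathscr J$: take $i,i'$ to be its left and right neighbors, with $0$ for a missing one. The whole order is a block. Deleting the lowest-numbered member of a block leaves two blocks, possibly empty.

Define $V(\emptyset,t)=0$. For nonempty $J\in\mathscr J$ with least member $j$, define

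$$V(J,t)=\min_{B\in\mathscr B_j}\{V(J',t)+w_jf(t')+V(J'',t')\},\tag{10}$$

where

$$J'=J\cap B,\qquad J''=J\setminus(B\cup\{j\}),\qquad t'=t+c_j+\sum_{l\in J'}c_l.$$

Only choices with $J',J''\in\mathscr J$ are allowed, and an empty minimum is infinite. Every finite value in (10) is the cost of an actual order of $J$ started at $t$. The decomposition of the optimal order into blocks is among the allowed choices. Thus $V(\{1,\dots,n\},0)$ is the minimum cost. Only $P+1$ values of $t$ are needed.

*Sorting the roots.* To avoid comparing nearly equal roots, we first perturb the weights. Put $\tau=\delta/(8n^2)$ and $\omega=\tau/(20c_n)$. For $l=1,\dots,n$ in turn, replace $w_l$ by one of the candidates $w_l(1+\tau)^r$, $0\leq r\leq n^2$, chosen as follows.

By the derivative bounds above, each root can be computed within $\omega$ by bisection, in time polynomial in the input length and $\log(1/\delta)$. For fixed $j$, the roots $\mu_{jl}$ given by different candidates are at least $10\omega$ apart. Reject a candidate if its computed $\mu_{jl}$ is within $2\omega$ of a computed $\mu_{jl'}$ with $j<l'<l$. Each pair $(j,l')$ rejects at most one candidate, so some candidate remains.

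For the new weights, the computed order of the roots for each $j$ is their true order. We renumber equal lengths if necessary. All costs have changed by a factor between $1$ and $e^{\delta/8}$.

*Evaluating $f$.* Concavity and nonnegativity give $f(c_1)\geq\min(c_1,1)f(1)$. Polynomially many digits of $f$ therefore determine every cost to relative error $\delta/8$. This proves (ii).

*Rounding the times.* For (i), round each $t'$ in (10) upward to a number of the form $c_1(1+\delta/(8n))^r$, with $r$ a nonnegative integer. The time attributed to any look has then been rounded at most $n$ times. It lies between the true completion time and $e^{\delta/8}$ times that time.

Since $f(\rho t)\leq\rho f(t)$ for $\rho\geq1$, the rounding costs at most another factor $e^{\delta/8}$. Only $O(n\delta^{-1}\log(2P))$ times occur. The combined loss is less than a factor $1+\delta$. ∎

The family $\mathscr J$ does not depend on $f$. One family of blocks serves all distributions of $\Lambda$ that satisfy (S).

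COROLLARY. *Suppose the function $f$ in* (1) *meets the hypotheses of Theorem 2. In the search model with imperfect detection, a search whose failure probability is within a factor $1+\delta$ of the infimum can be found in time polynomial in the input length, $1/\delta$ and $1/\min_i p(i)$.*

PROOF. Let $f_0=f(\min_i c(i))$. Every search fails with probability at least $f_0$. In cell $i$ retain the first $r_i=O(p(i)^{-1}\log(2/(\delta f_0)))$ looks, where $(1-p(i))^{r_i}\leq\delta f_0/2$.

The minimum for the retained looks is at most the original infimum. Order them by Theorem 2(i) with accuracy $\delta/2$, and continue arbitrarily. Since $f\leq1$, the remaining looks contribute at most $\delta f_0/2$. ∎

**4. Behavior when (S) fails.** Throughout this section $f$ is admissible and violates (S). Fix rationals $0<t_0<t_1$ for which (3) is false. Put

$$\alpha=\lambda(t_0)-\bar\lambda(t_0,t_1),\qquad\gamma=\bar\lambda(t_0,t_1)-\lambda(t_1),$$

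so that

$$0<\alpha<\gamma.\tag{11}$$

Write $\Delta=f(t_1)-f(t_0)$, $\varphi_0=\varphi(t_0)$ and $\varphi_1=\varphi(t_1)$.

We use problems in which short looks are divided between the two sides of one long look. The data are numbers $a_1,\dots,a_n\in[1,3]$ and real numbers $u_j,z_j,\kappa$. Let $H\geq2$ be an integer such that $n$ and the absolute values of the data are bounded by a fixed power of $H$.

In estimates involving the small parameters $\varepsilon$ and $\eta$ below, $O(x)$ denotes a quantity of absolute value at most $H^cx$, and $\Omega(x)$ denotes one that is at least $H^{-c}x$. The exponents $c$ depend only on $f,t_0,t_1$. The small parameters are always taken below a suitable negative power of $H$.

Put $A=\frac12\sum a_j$. The problem consists of:

- an *opening look*, of length $t_0-\varepsilon A$ and weight $\varepsilon^{-2}$;
- a *long look*, of length $t_1-t_0$ and weight $\Delta(1+\varepsilon\kappa)/\varphi_1$;
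- $n$ *short looks*, of lengths $\varepsilon a_j$, with weights specified in Lemma 1.

An order that does not begin with the opening look delays it by at least $\varepsilon$, at a cost $\Omega(\varepsilon^{-1})$. All the other looks together cost $O(1)$. Such an order exceeds the minimum by more than $1$, and we disregard it.

For the remaining orders, let $x_j=1$ if short look $j$ precedes the long look, and $x_j=-1$ otherwise. Let $y_j+A$ be the sum of the $a_l$ over the short looks up to and including $j$. Put

$$Y=\tfrac12\sum_jx_ja_j,\qquad v_j=u_j+\tfrac12(\alpha+\gamma)a_j^2.$$

LEMMA 1. *There are weights*

$$w_j=\varepsilon a_j+\varepsilon^2\big(u_j+\tfrac12\lambda(t_0)a_j^2\big)+O(\varepsilon^3)\tag{12}$$

*for which every order beginning with the opening look has cost*

$$L=\mathrm{const}+\varepsilon^2\Delta L_2+\varepsilon^3L_3+O(\varepsilon^3Y^2+\varepsilon^4),\tag{13}$$

*where*

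$$L_2=\kappa Y+\tfrac12\gamma Y^2-\tfrac12\sum_jx_j\big(u_j+\tfrac12\alpha a_j^2\big),$$

$$L_3=\sum_{x_j=1}\varphi_0u_jy_j+\sum_{x_j=-1}(\varphi_1v_jy_j+z_j).$$

PROOF. For a look of length $c$ and weight $w$, other than the opening look, put

$$g(C)=wf(C)-\int_{C-c}^Cf(t)\,dt.$$

These looks always fill the same interval. The sum of their $g$'s therefore differs from $L$ by a constant.

For a short look, Taylor's formula gives, uniformly near $[t_0,t_1]$,

$$g_j'(C)=\varphi(C)\big[w_j-\varepsilon a_j-\tfrac12\varepsilon^2a_j^2\lambda(C)\big]+O(\varepsilon^3).\tag{14}$$

Define $w_j$ by the linear equation

$$g_j(t_1)-g_j(t_0)=\varepsilon^2\Delta\big(u_j+\tfrac12\alpha a_j^2\big)+\varepsilon^3z_j.\tag{15}$$

Integrating (14) over $[t_0,t_1]$ shows that (12) holds.

Look $j$ ends at $t_0+\varepsilon y_j$ if $x_j=1$, and at $t_1+\varepsilon y_j$ otherwise. By (12) and (14),

$$g_j(t_0+\varepsilon y_j)=g_j(t_0)+\varepsilon^3\varphi_0u_jy_j+O(\varepsilon^4),$$

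$$g_j(t_1+\varepsilon y_j)=g_j(t_1)+\varepsilon^3\varphi_1v_jy_j+O(\varepsilon^4).$$

The long look ends at $t_1+\varepsilon Y$. For it, $g'(t_1)=\varepsilon\kappa\Delta$, $g''(t_1)=\gamma\Delta+O(\varepsilon)$, and $g'''=O(1)$ nearby. Its contribution is therefore

$$g(t_1)+\varepsilon^2\Delta\big(\kappa Y+\tfrac12\gamma Y^2\big)+O(\varepsilon^3Y^2).$$

Summing and using (15) proves (13). ∎

THEOREM 3. *If $f$ is admissible and violates* (S), *then the conclusion of Theorem 1 is false for some problem with four looks.*

PROOF. Take $(a_1,a_2)=(1,3)$, $(u_1,u_2)=(0,\gamma-\alpha)$, $z_1=z_2=0$ and $\kappa=\alpha+\gamma$. The set of short looks preceding the long one is $\emptyset$, $\{1\}$, $\{2\}$ or $\{1,2\}$. Up to a common constant, the corresponding values of $L_2$ are

$$0,\qquad-\tfrac12(\gamma-\alpha),\qquad\tfrac12(\gamma-\alpha),\qquad3\gamma.$$

For small $\varepsilon$, the optimal order thus puts look 1 before look 2. But at $\mu=\lambda(C_1)=\lambda(t_0)+O(\varepsilon)$, formula (12) gives

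$$\mu I_j(\mu)=1+\varepsilon u_j/a_j+O(\varepsilon^2),$$

so look 2 has the larger index. ∎

We next show that the loss of the rule cannot be repaired by another efficient method. The exponential time hypothesis implies that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$; see [5].

THEOREM 4. *Let $f$ be admissible, be computable in polynomial time, and violate* (S). *From a 3-SAT formula with $m\geq2$ clauses one can construct, in time at most $N=2^{O(\sqrt{m\log m})}$, a problem with these properties:*

(i) *It has $O(m)$ looks, and its weights sum to one. The number $P$ and all numerators and denominators are at most $N$.*

(ii) *Given any order whose cost is within $1/N$ of the minimum, satisfiability of the formula can be decided in polynomial time.*

*Hence, under the exponential time hypothesis, such problems cannot be solved to within $1/N$ in time $N^{o(\log N/\log\log N)}$. In particular, both conclusions of Theorem 2 then fail for $f$, and there is no exact pseudopolynomial algorithm.*

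The proof uses two more lemmas. Consider a loopless multigraph with vertices $1,\dots,k$ and edges $1,\dots,E$, where edge $e$ carries a positive integer $D_e$. An *orientation* assigns opposite signs $\sigma_{ei}=\pm1$ to the two ends $(e,i)$ of each edge. It is a *circulation* if

$$F_i=\sum_{e\ni i}\sigma_{ei}D_e=0\qquad\text{for every vertex }i.$$

LEMMA 2. *A 3-SAT formula with $m\geq2$ clauses can be converted in polynomial time into such a multigraph, which has a circulation if and only if the formula is satisfiable. With absolute implied constants,*

$$E=O(m),\qquad k=O\big(\sqrt{m/\log m}\big),\qquad\log D_e=O\big(\sqrt{m\log m}\big).$$

PROOF. Represent true and false by $1$ and $-1$. Replace a clause $\ell_1\vee\ell_2\vee\ell_3$ by the equations

$$\ell_1+\ell_2+y+y'=0,\qquad\ell_3+y_0-y+y''=0.$$

The signs $y,y',y''$ are new for each clause, while $y_0$ is common to all. The system is invariant under reversal of all signs, so we may take $y_0=-1$. The two equations are then solvable exactly when the clause is true. Using chains of equal copies, arrange that each unknown occurs at most three times. There are still $O(m)$ equations, each with at most four terms.

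Give each occurrence $o$ its own sign $\sigma_o$. Impose consistency equations $\sigma_o-\sigma_{o'}=0$ between occurrences of the same unknown. Divide the unknowns into $O(m/b)$ groups of size at most $b=\lceil\sqrt{m\log m}\rceil$. Divide the equations of the preceding paragraph into groups in the same way.

Each left side is an integer of absolute value at most 4. Several equations can therefore be merged into one equivalent equation by the multipliers $1,5,25,\dots$. Merge the consistency equations of each group $G$ of unknowns, and merge each group $G'$ of equations. The system becomes

$$\sum_{o\in G}U_o\sigma_o=0\quad\text{for all }G,\qquad\sum_{o\in G'}V_o\sigma_o=0\quad\text{for all }G',\tag{16}$$

with integer coefficients of size $2^{O(b)}$ and $V_o\neq0$. Each occurrence belongs to one $G$ and one $G'$.

Let $M=1+2\sum_o|U_o|$. Take the groups as vertices, together with an extra vertex $*$. For each $o\in G\cap G'$ draw arcs

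$$*\to G,\qquad G\to G',\qquad G'\to*$$

carrying $MV_o$, $U_o+MV_o$ and $U_o$, respectively. Multiply these flows by signs $\sigma_o',\sigma_o,\sigma_o''$. Conservation of flow at $G$ and at $G'$ reads

$$\sum_{o\in G}U_o\sigma_o=M\sum_{o\in G}V_o(\sigma_o'-\sigma_o),\qquad M\sum_{o\in G'}V_o\sigma_o=\sum_{o\in G'}U_o(\sigma_o''-\sigma_o).$$

By the choice of $M$, these equations imply (16). Conversely, (16) implies them if we take $\sigma'=\sigma''=\sigma$. Conservation at $*$ follows from conservation elsewhere. Finally, delete arcs carrying zero, and let the $D_e$ be the absolute values of the remaining numbers. ∎

We now turn the multigraph into short looks, four for each edge, so that $n=4E$. By (11) we can fix an integer $K\geq\max(2,\varphi_0/\varphi_1)$ with

$$\gamma(1-1/K)^2>\alpha(1+1/K).\tag{17}$$

Put

$$\xi_i=(Kn)^{-i},\qquad b_i=1+\xi_i,\qquad D=\sum_eD_e,\qquad H=D(Kn)^k.$$

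By Lemma 2, $\log H$ is at most a constant times $\sqrt{m\log m}$.

To each end $(e,i)$ assign two short looks, called *twins*, one for each choice of sign in

$$\rho_j=\frac{3eDb_i\pm D_e}{\xi_i}.$$

The $\rho_j$ are integers. Set $\kappa=\alpha$ and

$$a_j=b_i+\eta\rho_j,\qquad u_j=\tfrac12\alpha\big[\xi_i^2-(a_j-1)^2\big].\tag{18}$$

Let $d_i$ be half the sum of the signs $x_j$ of the looks at vertex $i$; it is an integer. Call $x$ *balanced* if all the $d_i$ and $Y$ vanish.

Say that $x$ *represents* an orientation if, at each end, the larger twin has sign $\sigma_{ei}$ and the smaller has sign $-\sigma_{ei}$. In that case all $d_i=0$ and $Y=\eta\sum_iF_i/\xi_i$. A vector representing a circulation is thus balanced.

Define

$$Q_u(x)=\sum_{j,l}x_jx_l\min(u_ja_l,u_la_j).$$

Define $Q_v$ in the same way, and put $Q=\varphi_0Q_u+\varphi_1Q_v$.

LEMMA 3. *Let $\eta=H^{-c_1}$, where the integer constant $c_1$ is sufficiently large.*

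(i) *If $x$ is balanced, then $L_2=0$. Otherwise $L_2=\Omega(\eta^2)$.*

(ii) *Suppose $x^*$ represents a circulation. If $x$ is balanced and does not represent a circulation, then $Q(x)-Q(x^*)=\Omega(\eta^2)$.*

PROOF. (i) By (18), $u_j+\frac12\alpha a_j^2=\alpha a_j-\frac12\alpha(1-\xi_i^2)$. Put $d_0=\sum_{i\geq1}d_i$ and $\xi_0=1$. Then

$$2L_2=\gamma Y^2+\alpha\Big(d_0-\sum_{i\geq1}d_i\xi_i^2\Big),\qquad Y=\sum_{i\geq0}d_i\xi_i+\tfrac12\eta\sum_jx_j\rho_j.$$

If all the $d_i$ vanish, then $Y$ is a multiple of $\eta/2$ and the claim follows.

Otherwise let $i\geq0$ be the first index with $d_i\neq0$. We have $\sum_{l>i}|d_l|\leq n/2$, and $\xi_l\leq\xi_i/(Kn)$ for $l>i$. For small $\eta$ this gives $|Y|\geq\xi_i|d_i|(1-1/K)$. Hence, by (17),

$$2L_2\geq\xi_i^2|d_i|\big[\gamma(1-1/K)^2-\alpha(1+1/K)\big]=\Omega(1).$$

(ii) We have $\min(u_ja_l,u_la_j)=a_ja_l\min(u_j/a_j,u_l/a_l)$. When $\sum x_ja_j=0$, it follows that

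$$Q_u(x)=\int_{-\infty}^{\infty}\Big(\sum_{j:\,u_j/a_j>\theta}x_ja_j\Big)^2d\theta,\tag{19}$$

and likewise for $Q_v$. Put $\Gamma_i=\alpha+\gamma b_i$. For the twins at $(e,i)$, expansion of (18) gives

$$u_j=-\alpha\eta\xi_i\rho_j+O(\eta^2),\qquad\frac{u_j}{a_j}=-\alpha\eta\Big(3eD\pm\frac{D_e}{b_i}\Big)+O(\eta^2),\tag{20}$$

$$v_j=\tfrac12(\alpha+\gamma)b_i^2+\eta\Gamma_i\rho_j+O(\eta^2),\qquad\frac{v_j}{a_j}=\tfrac12(\alpha+\gamma)b_i+\eta\nu_i\rho_j+O(\eta^2),\tag{21}$$

where $\nu_i=\alpha/b_i+(\gamma-\alpha)/2\geq\gamma/2$.

Thus $u_j/a_j$ sorts the looks by edge. The ratio $v_j/a_j$ sorts them by vertex, and within a vertex by $\rho_j$. In the latter order twins are adjacent, and successive pairs at vertex $i$ are separated in $\rho$ by at least $2D/\xi_i$. We distinguish three cases.

*Case 1: some twins have equal signs.* Consider the integral for $Q_v$. Since all $d_i=0$, the intervals between vertices contribute $O(\eta^2)$.

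The looks at vertex $i$ occupy an interval of length $O(\eta)$. On it the integrand is $b_i^2r^2+O(\eta)$, where $r$ is the sum of the signs of those looks at $i$ with $v_j/a_j>\theta$. The integer $r$ is odd between twins, even between pairs, and zero beyond either end.

For $x^*$ we have $|r|=1$ between twins and $r=0$ between pairs, the least values possible. For $x$ we have $|r|\geq2$ in some gap between pairs. Therefore

$$Q_v(x)-Q_v(x^*)\geq4\gamma D\eta-O(\eta^2).\tag{22}$$

Next consider any balanced vector in which all twins have opposite signs, and let $\sigma_{ei}$ be the sign of the larger twin. By (20), the two ends of an edge $e$ joining $i$ and $i'$ occupy, to first order, concentric intervals of lengths $2\alpha\eta D_e/b_i$ and $2\alpha\eta D_e/b_{i'}$. Intervals of different edges are disjoint. For such a vector, (19) gives

$$Q_u=2\alpha\eta\sum_eD_e\big[b_i+b_{i'}+2\sigma_{ei}\sigma_{ei'}\min(b_i,b_{i'})\big]+O(\eta^2).\tag{23}$$

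In particular $Q_u(x^*)\leq2\alpha D\xi_1\eta+O(\eta^2)$, while $Q_u(x)\geq0$ by (19). Since $\varphi_0\xi_1\leq\varphi_1$ and $\alpha<\gamma$, inequality (22) yields $Q(x)-Q(x^*)=\Omega(\eta)$.

*Case 2: all twins have opposite signs, but $\sigma_{ei}=\sigma_{ei'}$ for some edge.* The values of $r^2$ are now the same for $x$ and $x^*$, so $Q_v(x)=Q_v(x^*)+O(\eta^2)$. By (23),

$$Q_u(x)-Q_u(x^*)\geq8\alpha\eta-O(\eta^2).$$

Again $Q(x)-Q(x^*)=\Omega(\eta)$.

*Case 3: $x$ represents an orientation with some $F_i\neq0$.* Group the double sums defining $Q_u$ and $Q_v$ by ends. Terms in which both looks belong to one edge have the same total for every orientation.

In $Q_u$, take ends $(e,i)$ and $(e',i')$ with $e>e'$. The first end has the smaller ratios $u_j/a_j$. The two ends therefore contribute

$$2\sigma_{ei}\sigma_{e'i'}(u^+_{ei}-u^-_{ei})(a^+_{e'i'}-a^-_{e'i'}),$$

where the superscripts denote the larger and smaller twin. The first difference is $-2\alpha\eta D_e+O(\eta^2)$, and the second is $O(\eta)$. The leading terms cancel when we sum over the two ends of $e$. Thus

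$$Q_u(x)=Q_u(x^*)+O(\eta^3).$$

In $Q_v$, distinct ends always have disjoint ranges of ratios, so the same factorization applies. By (21), two distinct ends contribute

$$8\eta^2\min(\Gamma_i,\Gamma_{i'})\,\frac{\sigma_{ei}D_e}{\xi_i}\,\frac{\sigma_{e'i'}D_{e'}}{\xi_{i'}}+O(\eta^3).$$

Sum these contributions, note that the diagonal terms are constant, and recall that all $F_i$ vanish for $x^*$. Since $\Gamma_1>\dots>\Gamma_k>0$, we obtain, with $\Gamma_{k+1}=0$,

$$Q_v(x)-Q_v(x^*)=4\eta^2\sum_{i=1}^k(\Gamma_i-\Gamma_{i+1})\Big(\sum_{l\leq i}\frac{F_l}{\xi_l}\Big)^2+O(\eta^3).$$

The first $i$ with $F_i\neq0$ contributes $\Omega(\eta^2)$. This proves (ii). ∎

PROOF OF THEOREM 4. It remains to choose the $z_j$ and $\varepsilon$.

Let $x$ be balanced, and let $J_+$ and $J_-$ be the sets of short looks before and after the long look. If $l$ precedes $j$ within $J_+$, the pair contributes $\varphi_0u_ja_l$ to $L_3$. Ordering $J_+$ by decreasing $u_j/a_j$ minimizes all these contributions at once. The same holds in $J_-$, with $v$ in place of $u$.

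Since $Y=0$, the least value of $L_3$ for the given $x$ is

$$\begin{aligned}&\varphi_0\Big[\sum_{j\in J_+}u_j(a_j-A)+\sum_{\{j,l\}\subset J_+}\min(u_ja_l,u_la_j)\Big]\\&\quad+\varphi_1\Big[\sum_{j\in J_-}v_ja_j+\sum_{\{j,l\}\subset J_-}\min(v_ja_l,v_la_j)\Big]+\sum_{j\in J_-}z_j.\end{aligned}$$

Write the indicators of $J_\pm$ as $(1\pm x_j)/2$. The expression becomes $Q(x)/8$ plus an affine function of $x$. Choose the $z_j=O(1)$ so that the linear part of this function vanishes.

Take $\eta$ as in Lemma 3, and then $\varepsilon=H^{-c_2}$ with a sufficiently large integer constant $c_2$. Suppose that a circulation exists, and compare any order with the best order having sign vector $x^*$. By (13) and Lemma 3:

- an order with unbalanced $x$ costs more by $\Omega(\varepsilon^2\eta^2)-O(\varepsilon^3)$;
- an order with balanced $x$ not representing a circulation costs more by $\Omega(\varepsilon^3\eta^2)-O(\varepsilon^4)$.

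Both excesses are $\Omega(\varepsilon^3\eta^2)$.

Replace each weight by a multiple of $\varepsilon^4$ lying within $\varepsilon^4$ of it. Costs change by $O(\varepsilon^4)$, so the gap remains. The weights are determined by values, derivatives and integrals of $f$ on a fixed compact interval. Difference quotients and Riemann sums give them to the required accuracy in time polynomial in $H$.

Finally, divide the weights by their sum, which is $O(\varepsilon^{-2})$. The gap is still at least a fixed negative power of $H$. The lengths have bounded sum and a common denominator polynomial in $H$. A sufficiently large constant $C$ in $N=2^{\lceil C\sqrt{m\log m}\rceil}$ therefore gives (i), and makes the gap exceed $1/N$.

If the formula is satisfiable, every order within $1/N$ of the minimum represents a circulation. If it is not, no order does. This proves (ii).

Since $(\log N)^2/\log\log N$ is of order $m$, a running time $N^{o(\log N/\log\log N)}$ is $2^{o(m)}$. The costs of the normalized problems are bounded by a constant. Either algorithm of Theorem 2, or an exact pseudopolynomial algorithm, would thus attain accuracy $1/N$ in time polynomial in $N$. ∎

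Theorem 4 does not assert strong NP-hardness, and we leave that question open.

**5. Examples.** Let $\Lambda$ have a gamma distribution with rational shape $r>0$ and unit scale. Then $f(t)=1-(1+t)^{-r}$, and

$$\lambda(t)=\frac{1+r}{1+t},\qquad\lambda''+\lambda\lambda'=\frac{(1+r)(1-r)}{(1+t)^3}.$$

For $r\leq1$, every pair of unequal looks in an optimal search is ordered by Sweat's index at the level $(1+r)/(1+C_j)$, where $j$ is the shorter look, and Theorem 2 applies. For every $r>1$, Theorems 3 and 4 apply. In this family it is the diffuse distributions that are tractable, and the exponential distribution is the boundary.

Next let $\Lambda$ take two rational values $0<x<y$, with positive rational probabilities. A distribution on these values with mean $\mu$ has third central moment equal to $x+y-2\mu$ times its variance. Since $\lambda$ decreases, (2) holds exactly when

$$\frac{E\Lambda^2}{E\Lambda}\leq\frac{x+y}{3}.$$

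If the two values are equally likely, the left side exceeds $(x+y)/2$. However close the values are, the exponential time hypothesis then excludes a fully polynomial scheme. When they coincide, Sweat's rule solves the problem by sorting.

Finally, for the scheduling cost $f(t)=t^r$ with rational $0<r<1$,

$$\lambda(t)=\frac{1-r}{t},\qquad\lambda''+\lambda\lambda'=\frac{1-r^2}{t^3}>0.$$

Theorem 2 therefore gives a fully polynomial approximation scheme for minimizing $\sum w_jC_j^{\,r}$, the concave case of the problem studied in [1].
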